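\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\AVar}{\operatorname{AVar}}
\newcommand{\tdiff}{\hat{\tau}_{\text{diff}}}
\newcommand{\treg}{\hat{\tau}_{\text{regression}}}
\newcommand{\Xb}{\bar{X}}

\title{Precision of Regression-Based Treatment Effect Estimates:\\ A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Average Treatment Effect (ATE) can be estimated by a difference in means, or by fitting a regression in each arm of a trial and comparing the two fits at the pooled covariate mean. Pitkin et al.\ showed that, with random covariates and no linear model, the second estimator never has the larger asymptotic variance. We prove their theorem by symmetry. Given the pooled covariate mean, the conditional expectation of either arm's covariate mean is the pooled mean itself. Regression adjustment therefore replaces one term of the error by its conditional expectation, and the inequality follows without evaluating either variance. The proof needs only second moments, allows any allocation, and gives the exact condition for equality.
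\end{abstract}

\section{Introduction}

A randomized trial compares a treated response $T$ with a control response $C$, usually through the average treatment effect $\tau=\E[T]-\E[C]$. The difference in sample means estimates $\tau$ without using the subjects' covariates. An analyst who uses them, by running least squares in each arm, will want to know that no precision is lost when the linear model is wrong. The main theorem of Pitkin, Berk, Brown, Buja, George, Zhang and Zhao \cite[Theorem 4.5]{Pitkin} gives this assurance in large samples. Versions of it appear earlier in Yang and Tsiatis \cite{Yang}, Tsiatis et al.\ \cite{Tsiatis} and, for a finite population, Lin \cite{Lin}.

Earlier proofs are of two kinds. The first evaluates both variances and shows that their difference is nonnegative. Pitkin et al.\ do so by completing a square. Negi and Wooldridge \cite{Negi} and Ye et al.\ \cite{Ye}, who allow several arms, reduce the comparison to a matrix inequality. The second kind shows that least squares selects the best member of a family of adjusted estimators \cite{Tsiatis,LiDing17,LiDing20}. There the work lies in finding the optimal coefficient and matching it to the regression slopes.

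We show that neither calculation is needed. With $\Xb_T,\Xb_C$ the covariate means in the arms, $\Xb$ their pooled mean, and $\beta_T,\beta_C$ the population slopes, the two estimation errors are, to first order,
\[
R+\beta_T'\Xb_T-\beta_C'\Xb_C \qquad\text{and}\qquad R+\beta_T'\Xb-\beta_C'\Xb ,
\]
where $R$ is uncorrelated with the covariates. By symmetry $\E[\Xb_T\mid\Xb]=\E[\Xb_C\mid\Xb]=\Xb$, and conditioning cannot increase a variance. That is the whole comparison.

The ingredients are old. The first-order expansions are standard and are found in \cite{Pitkin,Negi}. The symmetry identity is the one used in the reverse martingale proof of the strong law, and variance reduction by symmetrizing or conditioning goes back to Halmos \cite{Halmos}, Rao \cite{Rao} and Blackwell \cite{Blackwell}. Our contribution is to recognize the second expansion as the first with its covariate term conditioned on $\Xb$. We have not seen the theorem proved in this way.

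\section{Neyman framework}

The closest earlier argument comes from the setting in which the subjects are fixed and only their assignment is random. Freedman \cite{Freedman} showed there that adjustment with a common slope can lose precision, and Lin \cite{Lin} showed that separate slopes remove the danger.

The shortest proof known to us before the present one is that of Li and Ding \cite[Section 3.1.2]{LiDing20}, and it carries over to random covariates. Let the arms have sizes $n_T+n_C=N$ and put $D=\Xb_T-\Xb_C$. One rewrites the adjusted estimator, with population slopes, as $\tdiff-\gamma_N'D$, where $\tdiff$ is the difference in means and $\gamma_N=(n_C\beta_T+n_T\beta_C)/N$. One then computes $\Var(D)$ and $\Cov(D,\tdiff)$, and verifies that
\[
\gamma_N=\Var(D)^{-1}\Cov(D,\tdiff).
\]
The adjustment thus removes a linear projection, and so lowers the variance.

That argument identifies the part of the error which is removed, and it depends on the crossed weights in $\gamma_N$ being exactly right. Ours identifies the part which is kept. It requires no rewriting, no covariance matrices and no coefficient to match, and the arm sizes do not enter the comparison. The vector $\gamma_N$ appears only afterwards, when we ask how large the gain is.

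\section{Random X formulation}

We observe $N$ independent pairs $(X_i,Y_i)$ with $X_i\in\mathbb{R}^p$. A fixed set of $n_T$ treated subjects have the law of $(X,T)$, and the other $n_C$ have the law of $(X,C)$. The covariate law is the same in both arms. We assume only that $X$, $T$ and $C$ have finite second moments and that $\Sigma=\Var(X)$ is positive definite. This includes the setting of \cite{Pitkin}, where four moments are assumed.

\subsection{ATE definition through regression}

The estimators below are unchanged by a common shift of the covariates, so we take $\E[X]=0$ in the analysis. Define $\beta_T=\Sigma^{-1}\Cov(X,T)$ and $\beta_C=\Sigma^{-1}\Cov(X,C)$, and write
\begin{equation}\label{pop}
T=\E[T]+\beta_T'X+e_T,\qquad C=\E[C]+\beta_C'X+e_C .
\end{equation}
The ATE is the difference of the intercepts. By the choice of slopes, $e_T$ and $e_C$ have mean zero and are uncorrelated with $X$. They need not be independent of $X$, since they contain any nonlinearity as well as the noise.

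\subsection{ATE estimation}

Bars denote sample means, taken within an arm except for the pooled mean $\Xb$. Let $\hat\beta_T,\hat\beta_C$ be the least squares slopes in the two arms, each fitted with an intercept. (Set a slope to zero if its design is singular, an event whose probability tends to zero.) The two estimators are
\begin{align*}
\tdiff&=\bar T-\bar C,\\
\treg&=\bigl[\bar T+\hat\beta_T'(\Xb-\Xb_T)\bigr]-\bigl[\bar C+\hat\beta_C'(\Xb-\Xb_C)\bigr].
\end{align*}

Throughout, $n_T,n_C\to\infty$ and $n_T/N\to\pi\in[0,1]$. Put $m=n_Tn_C/N$, and let $\AVar(\hat\tau)$ be the variance of the limiting distribution of $\sqrt m\,(\hat\tau-\tau)$. For $0<\pi<1$, the usual scaling by $\sqrt N$ just divides every $\AVar$ by $\pi(1-\pi)$. Finally, set
\[
R=\bar e_T-\bar e_C,\qquad L=\beta_T'\Xb_T-\beta_C'\Xb_C,\qquad L^*=\beta_T'\Xb-\beta_C'\Xb .
\]

\begin{lemma}\label{limit}
Both $\sqrt m\,(\tdiff-\tau)$ and $\sqrt m\,(\treg-\tau)$ have normal limits with mean zero (possibly degenerate), and
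\[
\AVar(\tdiff)=\lim m\Var(R+L),\qquad \AVar(\treg)=\lim m\Var(R+L^*).
\]
\end{lemma}

This is the routine step, common to all the proofs, in which estimated slopes are replaced by their limits. It is proved in the appendix.

\subsection{Relative performance of ATE estimators}

\begin{theorem}\label{main}
\[
\AVar(\tdiff)\ \ge\ \AVar(\treg).
\]
The difference is $\gamma'\Sigma\gamma$, where $\gamma=(1-\pi)\beta_T+\pi\beta_C$. Equality holds if and only if $\gamma=0$; for a fixed allocation ratio, this says $\beta_C=-(n_C/n_T)\beta_T$.
\end{theorem}

The proof, also in the appendix, rests on the identity $L^*=\E[L\mid\Xb]$. The identity explains the equality condition as well. In $L$, each treated covariate has weight $\beta_T/n_T$ and each control covariate has weight $-\beta_C/n_C$. Conditioning replaces these $N$ weights by their average, and gains nothing exactly when they were already equal.

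The variance formulas of \cite{Pitkin} are not used, but they can be read off. The variables $R$, $L$ and $L^*$ are sums of independent terms, so
\begin{gather*}
\Var(R)=\frac{\Var(e_T)}{n_T}+\frac{\Var(e_C)}{n_C},\\
\Var(L)=\frac{\beta_T'\Sigma\beta_T}{n_T}+\frac{\beta_C'\Sigma\beta_C}{n_C},\qquad
\Var(L^*)=\frac{(\beta_T-\beta_C)'\Sigma(\beta_T-\beta_C)}{N}.
\end{gather*}
Then $\Var(R)+\Var(L)$ is their Lemma 4.3, and $\Var(R)+\Var(L^*)$ is the leading term of their Lemma 4.4.

Pitkin et al.\ also compare the estimated variances, obtained by inserting sample quantities in these two sums. If the pooled sample covariance matrix is used for $\Sigma$ in both, the ordering holds in every data set. Indeed, $\Var(L)\ge\Var(\E[L\mid\Xb])$ for any slopes and any covariate law, including the fitted slopes and the empirical law.

\subsection{Alternative conditions}

\subsubsection{Covariate mean known}

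If $\E[X]$ is known and is used in place of $\Xb$, the proof of Lemma \ref{limit} applies with $L^*$ replaced by $\E[L]=0$, and only $R$ remains. The three estimators thus carry the covariate terms $L$, $\E[L\mid\Xb]$ and $\E[L]$, in order of increasing precision.

\subsubsection{Several treatments}

The symmetry argument does not depend on the number of arms. It therefore also gives the comparison of \cite{Negi,Ye}, without a matrix inequality.

\begin{corollary}\label{arms}
Suppose that arms $g=1,\dots,k$ satisfy the assumptions above, with $n_g/N\to\pi_g>0$, and fix real numbers $c_g$. As estimators of $\sum_g c_g\E[Y_g]$, and on the scale $\sqrt N$,
\[
\AVar\Bigl(\sum_g c_g\bar Y_g\Bigr)\ \ge\ \AVar\Bigl(\sum_g c_g\bigl[\bar Y_g+\hat\beta_g'(\Xb-\Xb_g)\bigr]\Bigr).
\]
Equality holds if and only if $c_g\beta_g/\pi_g$ is the same for all $g$.
\end{corollary}

\subsection{Illustration on the meaning of asymptotic variance}

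The symbol $\AVar$ is not defined in \cite{Pitkin}, and we have given it its usual meaning. Their Lemma 4.4, however, is written for the exact variance of $\treg$, with an $O(N^{-2})$ remainder. One might therefore ask for Theorem \ref{main} with limits of exact variances. That statement is false under their assumptions, as is the remainder bound.

\begin{proposition}\label{infinite}
There is a population with bounded variables and a correct linear model in which $\E[\treg^2]=\infty$ for all $n_T,n_C\ge2$.
\end{proposition}

The cause is a nearly singular design. The same phenomenon leads Zhang, Brown and Cai \cite{Zhang} to truncate the estimator, and Kelley and Wager \cite{Kelley} to cap the loss. The proposition plays no part in the proof of the theorem.

\section{Conclusion}

Regression adjustment with separate slopes leaves the residual part of the error alone and, to first order, conditions the covariate part on the pooled mean. Its precision guarantee is the law of total variance. The argument uses two facts about the trial: least squares residuals are uncorrelated with the covariates, and the covariates are exchangeable across arms. Designs that assign treatment according to the covariates generally lose this exchangeability and are not covered here.

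\section{Technical appendix}

\paragraph{Proof of Lemma \ref{limit}.}
Substituting \eqref{pop} in the estimators gives
\begin{align*}
\tdiff-\tau&=R+L,\\
\treg-\tau&=R+L^*+(\hat\beta_T-\beta_T)'(\Xb-\Xb_T)-(\hat\beta_C-\beta_C)'(\Xb-\Xb_C).
\end{align*}
The arms are independent, $m/n_T\to1-\pi$ and $m/n_C\to\pi$. By the central limit theorem, $\sqrt m\,(\bar e_T,\Xb_T,\bar e_C,\Xb_C)$ has a centered normal limit, whose covariance matrix is the limit of the covariance matrices. The same is then true of $\sqrt m\,(R+L)$, $\sqrt m\,(R+L^*)$, $\sqrt m\,(\Xb-\Xb_T)$ and $\sqrt m\,(\Xb-\Xb_C)$, which are linear in that vector with convergent coefficients. The law of large numbers, applied to the sample covariances, gives $\hat\beta_T\to\beta_T$ and $\hat\beta_C\to\beta_C$ in probability. The last two terms in the display are therefore $o_P(m^{-1/2})$, and Slutsky's theorem finishes the proof. $\blacksquare$

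\paragraph{Proof of Theorem \ref{main}.}
The covariates $X_1,\dots,X_N$ are i.i.d., so $\E[X_i\mid\Xb]$ is the same for every $i$. Averaging over $i$ shows that it equals $\Xb$. Hence
\[
L^*=\E[L\mid\Xb].
\]
Each residual is uncorrelated with its own subject's covariates and independent of the other subjects'. So $R$ is uncorrelated with both $L$ and $L^*$, and by the law of total variance
\begin{equation}\label{gap}
\Var(R+L)-\Var(R+L^*)=\Var(L)-\Var(L^*)=\E\bigl[(L-L^*)^2\bigr]\ge0 .
\end{equation}
Multiplying by $m$ and passing to the limit proves the inequality.

For the size of the gap, note that
\[
L-L^*=\Bigl(\frac{n_C}{N}\beta_T+\frac{n_T}{N}\beta_C\Bigr)'(\Xb_T-\Xb_C),\qquad \Var(\Xb_T-\Xb_C)=\Sigma/m .
\]
Thus $m\,\E[(L-L^*)^2]\to\gamma'\Sigma\gamma$, which is zero if and only if $\gamma=0$. $\blacksquare$

\paragraph{Proof of Corollary \ref{arms}.}
Take $R=\sum_g c_g\bar e_g$, $L=\sum_g c_g\beta_g'\Xb_g$ and $L^*=b'\Xb$, where $b=\sum_g c_g\beta_g$. The proofs of Lemma \ref{limit} and of \eqref{gap} apply with $N$ in place of $m$. Since $L-L^*=\sum_g(c_g\beta_g-n_gb/N)'\Xb_g$, the gap is
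\[
\sum_g\pi_g^{-1}(c_g\beta_g-\pi_gb)'\,\Sigma\,(c_g\beta_g-\pi_gb).
\]
It vanishes if and only if $c_g\beta_g/\pi_g=b$ for all $g$. Any common value of these ratios must be $b$, because $\sum_g\pi_g=1$. $\blacksquare$

\paragraph{Proof of Proposition \ref{infinite}.}
Let $X=\exp(-1/U)$ with $U$ uniform on $(0,1)$, and let the responses be fair signs $\pm1$, independent of $X$. (Centering $X$ would change nothing.) Write $S$ for the sum of $(X_i-\Xb_T)^2$ over the treated subjects. Given the covariates, $\bar T$ and $\hat\beta_T$ are uncorrelated, they are independent of the control arm, and $\hat\beta_T$ has variance $1/S$. Therefore
\[
\E[\treg^2\mid X_1,\dots,X_N]\ge(\Xb-\Xb_T)^2/S .
\]
For $0<t<e^{-2}/2$, consider the event that all treated covariates are at most $t$ and all control covariates are at least $e^{-2}$. Its probability is $2^{-n_C}(\log(1/t))^{-n_T}$. On it, $S\le n_Tt^2$ and $\Xb-\Xb_T\ge n_Ce^{-2}/(2N)$. Hence $\E[\treg^2]\ge c\,t^{-2}(\log(1/t))^{-n_T}$, with $c>0$ independent of $t$. Let $t\to0$. $\blacksquare$

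\end{document}
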